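# Sharp sample size limits for estimating bounded means without relying on the order of the samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the sample size formulae of Chen and Chen (2015) can be improved by estimators which, like theirs, are deterministic and do not rely on the order of the samples. The samples are bounded and have a constant conditional mean, and an absolute or a relative margin of error must be met with probability greater than $1-\delta$. Let $V$ be the largest possible ratio of variance to squared margin. For fixed $\delta\le 1/5$, we prove that the minimum sample size is asymptotic to $\beta_\delta^2V$ as the relative margin tends to zero and $V\to\infty$. Here $\beta_\delta$ is the upper $\delta$-quantile of the maximum modulus of Brownian motion on $[0,1]$. The result holds for permutation-invariant deterministic estimators, and for all deterministic estimators when the order of generation is unknown. The sample mean attains the limit. At 95% confidence, the limit is 32% below the existing formulae and 31% above the normal approximation. We also show that deterministic confidence intervals valid in an unknown order, at any level above $1/2$, must lose an iterated logarithm factor on some i.i.d. samples of small variance, and we find the sharp constant.

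*Keywords:* Sample size; Mixed error criterion; Martingale dependence; Minimax lower bound; Permutation invariance

## 1. Introduction

A Monte Carlo experiment is often planned by fixing a number of samples that guarantees a prescribed accuracy. In adaptive simulation the samples are dependent, and one may know only that

$$a\le X_k\le b,\qquad \mathbb E[X_k\mid X_1,\dots,X_{k-1}]=\mu,\qquad k=1,\dots,n. \tag{1}$$

Given margins $\varepsilon,\eta>0$ and $\delta\in(0,1)$, the mixed error criterion asks for an estimator $T$ such that

$$\mathbb P\{|T-\mu|<\max(\varepsilon,\eta|\mu|)\}>1-\delta \tag{2}$$

for every $\mu\in(a,b)$ and every admissible distribution. The natural unit of sample size is

$$V=\max_{a\le\mu\le b}\frac{(\mu-a)(b-\mu)}{\max(\varepsilon,\eta|\mu|)^2}.$$

For example, $V=\frac1\eta\left(\frac1\varepsilon-\frac1\eta\right)$ when $[a,b]=[0,1]$ and $\varepsilon/\eta\le 1/2$.

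Chen and Chen (2015) gave explicit sample sizes for which the sample mean $\overline X_n$ satisfies (2) under (1). With $a$, $b$ and $\varepsilon/\eta$ fixed and $\eta\to0$, their sample sizes are asymptotic to $2V\ln(2/\delta)$. The normal approximation suggests $z_{\delta/2}^2V$, where $z_\alpha$ is the upper $\alpha$-quantile of the standard normal distribution. We ask how much of this gap can be removed, by a better analysis or by a better estimator.

Their guarantee has a useful feature: it does not require knowing the order in which the samples were generated. It survives, for instance, when records from asynchronous processors are pooled. To express this, let $\mathscr M_n(\mu)$ be the set of distributions of $(X_1,\dots,X_n)$ such that $(X_{\pi(1)},\dots,X_{\pi(n)})$ satisfies (1) for some fixed permutation $\pi$. We call a Borel function $T:[a,b]^n\to\mathbb R$ *reliable* if (2) holds for all $\mu\in(a,b)$ and all $\mathbb P\in\mathscr M_n(\mu)$. A reliable estimator need not be symmetric. On the other hand, every permutation-invariant estimator that satisfies (2) under (1) is reliable.

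Let $B$ be standard Brownian motion, and define $\beta_\delta$ by

$$\mathbb P\Big\{\max_{0\le t\le1}|B_t|\ge\beta_\delta\Big\}=\delta.$$

Our main result is that, for fixed $\delta\le1/5$, the smallest sample size admitting a reliable estimator is $(\beta_\delta^2+o(1))V$ as $\eta\to0$ and $V\to\infty$. The sample mean attains this value. Thus $2\ln(2/\delta)$ can be lowered to $\beta_\delta^2$, and no reliable estimator can go further. The lower bound does not concern estimators that use external randomization or exploit a known order.

For the sample mean itself, the appearance of $\beta_\delta$ is expected. Predictable changes of variance can nearly double its error probability, as shown by the theory of the $G$-normal distribution (Peng and Zhou, 2020). Bentkus (2004) bounded martingale tails by constant multiples of binomial tails, and Chen (2007) computed exact sample sizes for the binomial proportion under the mixed criterion. These results concern one particular statistic. The lower bounds we know for arbitrary procedures, such as those of Shekhar and Ramdas (2023), use i.i.d. distributions and therefore cannot detect the cost studied here. A recent preprint (arXiv:2612.49703) examines a related question, the reduction of adaptive records to histograms, under maximum-norm loss.

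Recent confidence intervals attain the normal-theory width on i.i.d. bounded samples in two ways. The interval of Gaffke (2005) is permutation-invariant but needs independence (Ming et al., 2026), as does the randomized interval of Orabona (2026). The interval of Martinez-Taboada and Ramdas (2026) is deterministic and valid under (1), but it uses the order. We prove that no deterministic interval of level above $1/2$ can be permutation-invariant, valid under (1), and within a constant factor of the normal-theory width for every i.i.d. distribution.

Section 2 establishes the inequality behind both lower bounds. Section 3 gives the sample size results, and Section 4 treats confidence intervals. Numerical examples and conclusions follow in Sections 5 and 6. The remaining proofs are in the Appendices.

## 2. A martingale inequality for an unknown order

In this section $[a,b]=[0,1]$. Our difficult distributions use only three values $0,c,1$. They behave like Bernoulli trials for a while, and then stay at $c$, apart from rare ones that keep the conditional mean equal to $\mu$.

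Against the sample mean, it suffices to switch when the error is large. A general estimator is harder to defeat. It may use the positions of the values, through a parity or a hash function, to imitate randomization, and the rare ones are not known at the time of switching. The following theorem shows that these devices fail when the order is unknown.

For $A\subseteq\{0,c,1\}^n$, consider the points having exactly $M$ coordinates different from $c$, of which $r$ equal $1$. We call this set the *slice* $(M,r)$. Let $f_A(M,r)$ be the proportion of the slice that lies in $A$, with value $0$ if the slice is empty.

**Theorem 1.** *Let $0<c<\mu<1$, $q=\frac{\mu-c}{1-c}$ and $\gamma=(4q/\mu)^{1/4}$, and assume that $\gamma<1$. Suppose that $\mathbb P(A)\ge1-\delta$ for every $\mathbb P\in\mathscr M_n(\mu)$ supported on $\{0,c,1\}^n$. Let $D$ be binomial with parameters $(n,q)$, and let $S_l$ be the partial sums of an i.i.d. Bernoulli$(c)$ sequence independent of $D$. Then there is a set $\mathscr E$ of at most $(n+1)\gamma$ integers such that*

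$$\mathbb E\Big[\min_{i\le K}f_A(M_i,\,D+S_{M_i-D});\ D\le M_1\Big]\ge1-\frac{\delta}{1-\gamma}-K\gamma-\mathbb P\{D>M_1\} \tag{3}$$

*for all integers $0\le M_1<\dots<M_K\le n$ outside $\mathscr E$.*

Tracking the fluctuations of a value process is familiar from impossibility proofs for coin flipping (Cleve and Impagliazzo, 1993). The specific ingredient here is the telescoping estimate (5), which is available because the order is unknown.

**Proof.** Let $Q_0$ put mass $q$ at $1$ and mass $1-q$ at $c$. Let $Q_1$ be the Bernoulli$(\mu)$ distribution. Both have mean $\mu$.

*Step 1: the worst-case value.* For a permutation $\pi$ and a word $u\in\{0,c,1\}^n$, let $\pi u$ be the point with $u_k$ in position $\pi(k)$. Put $h_\pi(u)=\mathbf 1_A(\pi u)$. For shorter words, define recursively

$$h_\pi(u)=\min_{e\in\{0,1\}}\sum_x Q_e(x)\,h_\pi(ux). \tag{4}$$

Drawing each letter from a minimizing $Q_e$ produces a distribution in $\mathscr M_n(\mu)$ under which $A$ has probability $h_\pi(\emptyset)$. Hence $h_\pi(\emptyset)\ge1-\delta$ for every $\pi$.

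By backward induction, if $u$ has length $k$, then $h_\pi(u)$ is unchanged when $(u_1,\dots,u_k)$ and $(\pi(1),\dots,\pi(k))$ are permuted in the same way. From now on, $\pi$ is uniformly random and independent of all letters.

*Step 2: a telescoping estimate.* Let $u$ consist of $k$ independent letters, $m$ with distribution $Q_1$ and $k-m$ with distribution $Q_0$. Define

$$H(k,m)=\mathbb E\,h_\pi(u)^2,\qquad \Delta(k,m)=\mathbb E\,[h_\pi(u1)-h_\pi(uc)]^2,$$

the latter for $k<n$. By Step 1, the value $H(k,m)$ does not depend on which $m$ letters have distribution $Q_1$. In the definition of $\Delta$, we take them to be the first $m$.

Append a letter $\xi$ with distribution $\overline Q=(Q_0+Q_1)/2$. By (4), the conditional mean of $h_\pi(u\xi)$ given $(\pi,u)$ is at least $h_\pi(u)\ge0$. Its conditional variance is at least $\overline Q(1)\overline Q(c)[h_\pi(u1)-h_\pi(uc)]^2$, and $\overline Q(1)\overline Q(c)\ge\mu(1-q)/4$. Therefore

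$$\frac{\mu(1-q)}4\,\Delta(k,m)\le\frac{H(k+1,m)+H(k+1,m+1)}2-H(k,m).$$

Summed over $0\le m\le k$, the right side is at most $\Sigma_{k+1}-\Sigma_k$, where $\Sigma_k=\sum_{m=0}^kH(k,m)$. Since $\Sigma_0\ge0$ and $\Sigma_n\le n+1$, we obtain

$$\sum_{0\le m\le k<n}q(1-q)\,\Delta(k,m)\le(n+1)\frac{4q}{\mu}=(n+1)\gamma^4. \tag{5}$$

*Step 3: switching at time $m$.* Take independent variables $d_k\sim\text{Bernoulli}(q)$ and $\zeta_k\sim\text{Bernoulli}(c)$. For $0\le m\le n$, define a word $y^m$ by

$$y^m_k=\begin{cases}1&\text{if }d_k=1,\\ \zeta_k&\text{if }d_k=0\text{ and }k\le m,\\ c&\text{if }d_k=0\text{ and }k>m.\end{cases}$$

Its letters are independent, with distribution $Q_1$ for $k\le m$ and $Q_0$ for $k>m$. Put

$$\Gamma_m=h_\pi(y^m_1\cdots y^m_m)=h_\pi(y^n_1\cdots y^n_m).$$

By (4), $1-\Gamma_m$ is a nonnegative supermartingale with initial value at most $\delta$. The maximal inequality gives

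$$\mathbb P\{\min_m\Gamma_m<\gamma\}\le\frac{\delta}{1-\gamma}. \tag{6}$$

Call $m$ *bad* if $\Gamma_m\ge\gamma$ but $\pi y^m\notin A$. For fixed $m$, the process $h_\pi(y^m_1\cdots y^m_k)$, $m\le k\le n$, is a submartingale from $\Gamma_m$ to $\mathbf 1_A(\pi y^m)$. The total increment of its martingale part has second moment $\sum_{k=m}^{n-1}q(1-q)\Delta(k,m)$. If $m$ is bad, this increment is at most $-\gamma$. Chebyshev's inequality and (5) yield

$$\sum_{m=0}^n\mathbb P\{m\text{ is bad}\}\le(n+1)\gamma^2. \tag{7}$$

*Step 4: passing to slices.* Let $D=\sum_k d_k$. As $m$ increases, the number of letters of $y^m$ different from $c$ rises from $D$ to $n$ in steps of $0$ or $1$. For $D\le M\le n$, let $m(M)$ be the first $m$ at which it equals $M$. The map $M\mapsto m(M)$ is injective, so (7) shows that

$$\mathscr E=\big\{M\le n:\ \mathbb P\{D\le M\text{ and }m(M)\text{ is bad}\}>\gamma\big\}$$

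has at most $(n+1)\gamma$ elements.

For $M_1,\dots,M_K\notin\mathscr E$, consider the event that $D\le M_1$ and $\pi y^{m(M_i)}\in A$ for all $i$. By (6), its probability is at least the right side of (3).

Now condition on $(d,\zeta)$. Each point $\pi y^{m(M_i)}$ is uniform on the slice $(M_i,D+S_{M_i-D})$, where $S_l$ is the sum of the first $l$ variables $\zeta_k$ with $d_k=0$. On $\{D\le M_1\}$, the conditional probability of the event is thus at most $\min_i f_A(M_i,D+S_{M_i-D})$. Taking expectations proves (3). □

## 3. Minimum sample sizes

We first record a non-asymptotic improvement of the formulae of Chen and Chen (2015). It combines known inequalities and serves as a benchmark for the lower bound.

**Theorem 2.** *Let $\delta\in(0,1)$ and $w_0=\min_{a\le\mu\le b}\max(\varepsilon,\eta|\mu|)$. The sample mean is reliable provided that*

$$n>z_{\delta/4}^2\,V+\Big(4+\frac{z_{\delta/4}^2}{3}\Big)\frac{b-a}{w_0}. \tag{8}$$

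See Appendix A for proof.

Let $N_{\rm all}$ be the least $n$ for which a reliable estimator exists. Let $N_{\rm sym}$ be the least $n$ for which some permutation-invariant deterministic estimator satisfies (2) under (1). Let $N_{\rm mean}$ be the corresponding number for $\overline X_n$. Then $N_{\rm all}\le N_{\rm sym}\le N_{\rm mean}$. Our main result is as follows.

**Theorem 3.** *Fix $0<\delta\le1/5$. Along any sequence of parameters $(a,b,\varepsilon,\eta)$ with $\eta\to0$ and $V\to\infty$,*

$$\lim\frac{N_{\rm all}}V=\lim\frac{N_{\rm sym}}V=\lim\frac{N_{\rm mean}}V=\beta_\delta^2.$$

See Appendix B for proof.

No relation between $\varepsilon$ and $\eta$ is assumed. The theorem covers a fixed ratio $\varepsilon/\eta$, the regime $\varepsilon\ll\eta\ll1$, and the absolute error criterion. The interval $[a,b]$ may or may not contain $0$.

Let $\Phi$ and $\phi$ be the standard normal distribution function and density, and let $\overline\Phi=1-\Phi$. The reflection principle gives

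$$F(x):=\mathbb P\Big\{\max_{t\le1}|B_t|\le x\Big\}=1-4\sum_{k\ge0}(-1)^k\,\overline\Phi\big((2k+1)x\big). \tag{9}$$

For $\delta\le1/5$, it follows that $\beta_\delta>1.64$ and $0<z_{\delta/4}-\beta_\delta<10^{-5}$. The second term of (8) is $o(V)$ by Lemma 1 below. Hence the leading constant in (8) is optimal to four significant digits.

**Table 1.** Leading coefficients of $V$.

| $\delta$ | Normal approximation $z_{\delta/2}^2$ | Optimum $\beta_\delta^2$ | Chen and Chen $2\ln(2/\delta)$ |
|---|---|---|---|
| 0.1 | 2.706 | 3.841 | 5.991 |
| 0.05 | 3.841 | 5.024 | 7.378 |
| 0.01 | 6.635 | 7.879 | 10.597 |
| 0.001 | 10.828 | 12.116 | 15.202 |

Determinism is essential in Theorem 3. Random rounding to the endpoints (see, e.g., Schlag, 2008) turns any distribution in $\mathscr M_n(\mu)$ into i.i.d. Bernoulli trials. The mean of the rounded samples then needs only $(z_{\delta/2}^2+o(1))V$ samples. Theorem 3 shows that no fixed function of the data can replace the external randomness.

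## 4. Estimating with a data-dependent margin

A confidence interval may adapt its length to the variance of the samples. For i.i.d. samples with standard deviation $\sigma$, the normal-theory half-length is $z_{\delta/2}\sigma/\sqrt n$. When the order is unknown, the loss relative to this benchmark is unbounded.

Take $[a,b]=[0,1]$. We call deterministic intervals $C_n=C_n(X_1,\dots,X_n)$ *valid* if $\mathbb P\{\mu\in C_n\}\ge1-\delta$ for all $n$, all $\mu\in(0,1)$ and all $\mathbb P\in\mathscr M_n(\mu)$. For $0<\sigma<1/2$, let $P_\sigma$ put masses $2\sigma^2$, $1-4\sigma^2$, $2\sigma^2$ at $0$, $\frac12$, $1$. Its standard deviation is $\sigma$.

**Theorem 4.** *Let $0<\delta<1/2$.*

(I) *Suppose that $C_n$ are valid and that, for each $\sigma$, i.i.d. samples from $P_\sigma$ satisfy*

$$\mathbb P\big\{\operatorname{length}(C_n)\le2\omega(\sigma)/\sqrt n\big\}\to1\quad\text{as }n\to\infty. \tag{10}$$

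*Then*

$$\limsup_{\sigma\to0}\frac{\omega(\sigma)}{\sigma\sqrt{2\ln\ln(1/\sigma)}}\ge1.$$

(II) *There are valid permutation-invariant intervals and a function $\omega$ for which this ratio tends to $1$ and (10) holds under every i.i.d. distribution on $[0,1]$ with standard deviation $\sigma>0$.*

See Appendix C for proof.

Part (II) uses the standard union bound over bets (Howard et al., 2021; Waudby-Smith and Ramdas, 2024), and shows that (I) is sharp. By (I), the dependence on order in the interval of Martinez-Taboada and Ramdas (2026) cannot be removed without losing validity under (1), efficiency or determinism. Likewise, the symmetric empirical Bernstein interval of Maurer and Pontil (2009) cannot be made valid under (1) for all $n$ by enlarging its constants.

## 5. Illustrations

Chen and Chen (2015) plan a robustness study with $[a,b]=[0,1]$, $\varepsilon=10^{-3}$, $\eta=0.1$ and $\delta=10^{-3}$. Here $V=9900$, and their formula gives $155{,}463$ samples. Formula (8) gives about $128{,}000$ under the same general assumption (1). The asymptotic optimum is $\beta_\delta^2V\approx119{,}900$.

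For a difference of two means, they take $[a,b]=[-1,10]$, $\varepsilon=\eta=0.1$ and $\delta=0.05$, and need more than $13{,}400$ samples. Here $V=1800$, formula (8) gives about $9{,}670$, and $\beta_\delta^2V\approx9{,}040$.

In both examples, the values from (8) are finite-sample guarantees. The values $\beta_\delta^2V$ are first-order approximations to the minimum over the model $\mathscr M_n$.

## 6. Concluding remarks

At confidence levels of at least 80%, we have found the first-order limit of deterministic sample size methods that do not rely on the order of martingale-dependent samples. The existing formulae can be reduced by a constant factor, after which the sample mean is asymptotically optimal. A further first-order reduction requires the order, external randomization, or stronger assumptions. We have not determined the limit for $\delta>1/5$, where our proof of Lemma 4 does not cover all the required values, nor the rate of convergence in Theorem 3.

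## Appendix A. Proof of Theorem 2

In Appendices A and B we map $[a,b]$ affinely onto $[0,1]$. The margin becomes

$$w(\mu)=\frac{\max\big(\varepsilon,\ \eta|a+(b-a)\mu|\big)}{b-a},$$

which is positive and $\eta$-Lipschitz, and $V=\max_\mu\mu(1-\mu)/w(\mu)^2$.

Fix $\mu$ and $\mathbb P\in\mathscr M_n(\mu)$, and write $w=w(\mu)$ and $z=z_{\delta/4}$. By symmetry, it suffices to show that $\mathbb P\{\overline X_n\ge\mu+w\}<\delta/2$. We may assume that $\mu+w\le1$.

Let $U_l$ be independent uniform variables on $[0,1]$, independent of the samples, and put $Y=\sum_l\mathbf 1\{U_l\le X_l\}$. Conditioning successively in the order of generation shows that $Y$ is binomial with parameters $(n,\mu)$.

Given the samples, $Y$ is a sum of independent Bernoulli variables with mean $n\overline X_n$. If such a sum has an integer mean, that mean is a median (Jogdeo and Samuels, 1968). Lowering the success probabilities shows that $\mathbb P\{Y\ge\lfloor n\overline X_n\rfloor\mid X_1,\dots,X_n\}\ge1/2$. Hence, with $k=\lfloor n(\mu+w)\rfloor-1$,

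$$\mathbb P\{\overline X_n\ge\mu+w\}\le2\,\mathbb P\{Y\ge k+1\}.$$

Put $e=w-2/n$, which is positive by (8). Then $n(\mu+e)<k\le n-1$. Let $\psi(e,\mu)$ be the Kullback–Leibler divergence of Bernoulli$(\mu+e)$ from Bernoulli$(\mu)$. For $n\mu<k\le n-1$, Zubkov and Serov (2013) proved that

$$\mathbb P\{Y\ge k+1\}\le\overline\Phi\Big(\sqrt{2n\,\psi(k/n-\mu,\mu)}\Big).$$

The function $\psi$ increases in its first argument, and Massart (1990) proved that $2\psi(e,\mu)\ge e^2/[(\mu+e/3)(1-\mu-e/3)]$. Consequently,

$$2n\,\psi(k/n-\mu,\mu)\ge\frac{nw^2-4w}{\mu(1-\mu)+w/3}>z^2,$$

where the last step uses (8). The required probability is therefore less than $2\overline\Phi(z)=\delta/2$. □

## Appendix B. Proof of Theorem 3

We begin with four lemmas.

**Lemma 1.** *For every $\mu\in[0,1]$, $Vw(\mu)\ge\min\{1/(16\eta),\sqrt V/6\}$.*

**Proof.** By symmetry, assume that $\mu\le1/2$, and write $w=w(\mu)$. If $w\le\eta/4$, put $\nu=\mu+w/\eta\le3/4$. Then $w(\nu)\le2w$ and $\nu(1-\nu)\ge w/(4\eta)$, so $V\ge1/(16\eta w)$. If $w>\eta/4$, then $w(1/2)\le3w$, so $\sqrt V\ge1/(6w)$. □

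For the next lemma, let $n\to\infty$ and let $c=c_n\in(0,1)$ satisfy $nc(1-c)\to\infty$. Put

$$s=\sqrt{c(1-c)/n},\qquad g_{A,M}(x)=f_A\big(M,\lfloor cM+nsx\rfloor\big).$$

**Lemma 2.** *Fix $\theta>0$. Suppose that $A=A_n$ satisfies the probability assumption of Theorem 1 with $\mu=c+\theta s$. Then there are sets $\mathscr E_n$ of size $o(n)$ with the following property. For fixed $0<t_1<\dots<t_K\le1$ and any integers $M_i\le n$ outside $\mathscr E_n$ with $M_i/n\to t_i$,*

$$\liminf_{n\to\infty}\ \mathbb E\min_i g_{A,M_i}(\theta+B_{t_i})\ge1-\delta.$$

**Proof.** We have $ns\to\infty$ and $q\le q/\mu\le\theta s/[c(1-c)]=\theta/(ns)$. Thus $q\to0$ and $\gamma\to0$ in Theorem 1, and $D/n\to0$ in probability. The variable $(1-c)D/(ns)$ has mean $\theta$ and variance at most $\theta s/c\to0$.

Let $U_i$ be independent uniform variables on $[0,1)$. On $\{D\le M_1\}$, put

$$Z_i=\frac{D+S_{M_i-D}+U_i-cM_i}{ns}=\frac{(1-c)D}{ns}+\frac{S_{M_i-D}-c(M_i-D)+U_i}{ns}.$$

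Then $f_A(M_i,D+S_{M_i-D})=g_{A,M_i}(Z_i)$.

Given $D$, the vector $(S_{M_i-D})_i$ has independent binomial increments. Take any sequence of values of $D$ with $D/n\to0$ and $(1-c)D/(ns)\to\theta$. By the de Moivre–Laplace local limit theorem, the conditional density of $(Z_i)_i$ converges pointwise to that of $(\theta+B_{t_i})_i$. Scheffé's lemma gives convergence in total variation, and this persists after averaging over $D$. Since $0\le g_{A,M}\le1$, the assertion follows from (3). □

For fixed times $0<t_1<\dots<t_K\le1$, define

$$G(v)=\mathbb P\{|B_{t_i}|\le v_i\text{ for all }i\},\qquad v\in[0,\infty)^K.$$

**Lemma 3.** (I) *If the Borel sets $\Omega_i\subset\mathbb R$ have Lebesgue measures $2v_i<\infty$, then $\mathbb P\{B_{t_i}\in\Omega_i\text{ for all }i\}\le G(v)$.*

(II) *The function $\Phi^{-1}\circ G$ is concave on $(0,\infty)^K$.*

**Proof.** The inequality of Brascamp et al. (1974) concerns an integral over $\mathbb R^K$ of a product of nonnegative functions of linear forms. It states that the integral does not decrease when each function is replaced by its symmetric decreasing rearrangement. Apply it to the indicators $\mathbf 1_{\Omega_i}(x_i)$ and the Gaussian densities of the increments $x_i-x_{i-1}$, with $x_0=0$. This gives (I).

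Ehrhard (1983) proved that $\Phi^{-1}$ of the Gaussian measure of a convex set is concave under Minkowski combinations. Applied to boxes, this gives (II). □

The function $G$ is not concave, but it lies below one particular tangent plane. This is where the restriction on $\delta$ enters.

**Lemma 4.** *Fix $x\ge1.64$. Let $t_i=i/K$ and $F_K(x)=G(x,\dots,x)$. The following holds for all sufficiently large $K$. If $J\ge1$ and the Borel functions $g_{ji}:\mathbb R\to[0,1]$ satisfy $\frac1J\sum_{j=1}^J\int g_{ji}\le2x$ for every $i$, then*

$$\frac1J\sum_{j=1}^J\mathbb E\min_i g_{ji}(B_{t_i})\le F_K(x).$$

**Proof.** By (9), $F(x)\ge1-4\overline\Phi(1.64)>0.797$ and $xF'(x)\le4x\phi(x)<0.683$. Continuity of Brownian paths gives $F_K\to F$ pointwise. The functions $\Phi^{-1}\circ F_K$ are concave and their limit is differentiable, so $F_K'(x)\to F'(x)$. Thus, for large $K$,

$$\alpha:=\Phi^{-1}(F_K(x))>0.8,\qquad F_K(x)-xF_K'(x)>0.1. \tag{11}$$

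Let $L$ be the affine function tangent to $G$ at $(x,\dots,x)$. It is nondecreasing in each coordinate, so $L(v)\ge L(0)>0.1$ for $v\ge0$, by (11). We claim that

$$G(v)\le L(v)\quad\text{for all }v\in[0,\infty)^K. \tag{12}$$

This is clear if a coordinate of $v$ vanishes. Otherwise, let $\ell(y)=\Phi(\alpha)+\phi(\alpha)(y-\alpha)$, and choose $y$ with $\ell(y)=L(v)$. Lemma 3(II) gives $G(v)\le\Phi(y)$. There are three cases.

Case (i): $y\ge0$. Then $\Phi(y)\le\ell(y)$, since $\Phi$ is concave on $[0,\infty)$.

Case (ii): $-1.3\le y<0$. The value $\ell(-1.3)=\Phi(\alpha)-(\alpha+1.3)\phi(\alpha)$ increases with $\alpha>0$ and exceeds $0.17$ at $\alpha=0.8$. Since $\Phi(-1.3)<0.1$, we have $\Phi\le\ell$ at both $-1.3$ and $0$. Convexity of $\Phi$ on $[-1.3,0]$ gives $\Phi(y)\le\ell(y)$.

Case (iii): $y<-1.3$. Then $\Phi(y)<0.1<L(v)$.

This proves (12).

For $0<u<1$, let $v^{j,u}_i$ be half the measure of $\{g_{ji}>u\}$. By Lemma 3(I) and (12),

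$$\mathbb E\min_i g_{ji}(B_{t_i})=\int_0^1\mathbb P\{g_{ji}(B_{t_i})>u\text{ for all }i\}\,du\le\int_0^1L(v^{j,u})\,du.$$

The average of $v_i^{j,u}$ over $j$ and $u$ is at most $x$ for every $i$. Since $L$ is affine and nondecreasing, the lemma follows. □

**Lower bound.** We average over a long chain of incompatible means, a standard device for fixed-size confidence procedures (see, e.g., Zeytinoglu and Mintz, 1984).

Suppose that $\liminf N_{\rm all}/V<\beta_\delta^2$. Deleting a coordinate maps $\mathscr M_{n+1}(\mu)$ into $\mathscr M_n(\mu)$, so extra samples can be ignored. Hence, for some $z_0\in(1.64,\beta_\delta)$, a reliable estimator $T$ exists along a subsequence with $n=\lfloor z_0^2V\rfloor$.

Choose $z_0<z<x<\beta_\delta$. Since $F(x)<1-\delta$, we can fix $K$ as in Lemma 4, then $R$, and then $J$, so that

$$F_K(x)+1-F(R)<1-\delta,\qquad R/J\le x-z. \tag{13}$$

Let $c$ attain the maximum defining $V$. By Lemma 1, $nc(1-c)\sim z_0^2[Vw(c)]^2\to\infty$. Put $\theta_j=2zj$ and $\mu_j=c+\theta_js$ for $1\le j\le J$. Then

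$$\frac{w(\mu_j)}s\le\sqrt{\frac nV}+2zJ\eta\to z_0<z.$$

Consequently, the sets

$$A_j=\{y\in\{0,c,1\}^n:|T(y)-\mu_j|<w(\mu_j)\}$$

are eventually disjoint. Each satisfies the assumption of Lemma 2 with $\theta=\theta_j$.

Choose $M_i\le n$ with $M_i/n\to i/K$, outside all $J$ exceptional sets, and define

$$g_{ji}(y)=g_{A_j,M_i}(\theta_j+y)\,\mathbf 1\{|y|\le R\}.$$

Disjointness gives $\sum_jg_{A_j,M_i}\le1$ everywhere. Hence

$$\sum_j\int g_{ji}\le\theta_J-\theta_1+2R\le2xJ.$$

By Lemma 4,

$$\frac1J\sum_j\mathbb E\min_i g_{A_j,M_i}(\theta_j+B_{i/K})\le F_K(x)+1-F(R).$$

By Lemma 2, the left side has limit inferior at least $1-\delta$. This contradicts (13), so $\liminf N_{\rm all}/V\ge\beta_\delta^2$.

**Upper bound.** Fix $x>\beta_\delta$ and let $n=\lceil x^2V\rceil$. Along the given sequence of parameters, take arbitrary means $\mu$ and distributions satisfying (1). Put $\xi_k=(X_k-\mu)/[nw(\mu)]$. By Lemma 1, $|\xi_k|\le1/[nw(\mu)]\to0$. The conditional variances of $\xi_1,\dots,\xi_n$ have sum at most

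$$\frac{\mu(1-\mu)}{nw(\mu)^2}\le x^{-2}.$$

Extend the sequence by independent symmetric steps $\pm1/[nw(\mu)]$. Let $\tau(t)$ be the last index at which the accumulated conditional variance is at most $t$. The martingale invariance principle (Helland, 1982) states that, for martingale differences bounded by constants tending to zero, the process $\sum_{k\le\tau(t)}\xi_k$ converges weakly to $B$. Since $\tau(x^{-2})\ge n$,

$$\limsup\mathbb P\{|\overline X_n-\mu|\ge w(\mu)\}\le\mathbb P\Big\{\max_{t\le x^{-2}}|B_t|\ge1\Big\}=1-F(x)<\delta.$$

The means and distributions were arbitrary, so $N_{\rm mean}\le n$ eventually. Letting $x\downarrow\beta_\delta$ completes the proof. □

## Appendix C. Proof of Theorem 4

**Part (I).** Take $c=1/2$, so that $s=1/(2\sqrt n)$. Write $t=4\sigma^2$ and $\Lambda(t)=\sqrt{2t\ln\ln(1/t)}$.

Suppose that the limit superior is less than $1$. Then there are $\kappa<1$ and $t_0>0$ such that, for each $t<t_0$, the length of $C_n$ under $P_\sigma$ is at most $2s\kappa\Lambda(t)$ with probability tending to $1$. Fix $\kappa'\in(\kappa,1)$. By the law of the iterated logarithm at zero, there are times $0<t_1<\dots<t_K<t_0$ such that

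$$G(v)<1-2\delta,\qquad\text{where }v_i=\kappa'\Lambda(t_i). \tag{14}$$

Call a sample point *$i$-short* if its interval has length at most $2sv_i$.

We first find slices on which most points are short. Let $\lambda_{i,M}$ be the probability that a sample from $P_\sigma$ is not $i$-short, given that $M$ coordinates differ from $1/2$. It does not depend on $\sigma$. Let $p_{n,t}$ be the binomial mass function with parameters $(n,t)$. Choose an interval $I_i\subset(0,t_0)$, centred at $t_i$, on which $\kappa\Lambda\le v_i$. Dominated convergence gives

$$\sum_M\lambda_{i,M}\int_{I_i}p_{n,t}(M)\,dt\to0.$$

The function $t\mapsto(n+1)p_{n,t}(M)$ is a beta density with mean $(M+1)/(n+2)$ and variance $O(1/n)$. For large $n$, the integral above is therefore at least $1/[2(n+1)]$ whenever $M/n$ lies in the middle half of $I_i$. Thus the sum of $\lambda_{i,M}$ over these $M$ is $o(n)$.

Fix $R,h>0$ and an integer $J$. Put $\theta_j=jh$ and

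$$A_j=\{y\in\{0,\tfrac12,1\}^n:\ c+\theta_js\in C_n(y)\},\qquad 1\le j\le J.$$

By the preceding paragraph, we can choose $M_i$ outside the exceptional sets of Lemma 2 for all $A_j$, with $M_i/n\to t_i$ and $\lambda_{i,M_i}\to0$.

Let $e_i(x)$ be the proportion of the slice $(M_i,\lfloor cM_i+nsx\rfloor)$ that is not $i$-short, with value $0$ for an empty slice. The local limit theorem gives $\mathbb E\,e_i(B_{t_i})\to0$. By absolute continuity, $\mathbb E\,e_i(\theta_j+B_{t_i})\to0$ for each $j$.

Let $\overline g_{ji}(x)$ be the proportion of the same slice that is both $i$-short and in $A_j$. Since $\overline g_{ji}\ge g_{A_j,M_i}-e_i$, Lemma 2 gives

$$\mathbb E\min_i\overline g_{ji}(\theta_j+B_{t_i})\ge1-\delta-o(1).$$

This minimum lies in $[0,1]$, so it exceeds $1/2$ with probability at least $1-2\delta-o(1)$. Let $2v^j_i$ be the measure of

$$\Omega_{ji}=\{y\in[-R,R]:\overline g_{ji}(\theta_j+y)>1/2\}.$$

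Lemma 3(I) yields

$$G(v^j)\ge1-2\delta-[1-F(R)]-o(1)\quad\text{for every }j.$$

By Lemma 3(II), the same bound holds for $G(\overline v)$, where $\overline v=\frac1J\sum_jv^j$.

If $\overline g_{ji}(x)$ and $\overline g_{j'i}(x)$ both exceed $1/2$, some $i$-short point lies in $A_j\cap A_{j'}$. Hence $|\theta_j-\theta_{j'}|\le2v_i$. Each real number therefore belongs to at most $2v_i/h+1$ of the sets $\theta_j+\Omega_{ji}$. These sets all lie in an interval of length $Jh+2R$, so

$$\overline v_i\le\Big(v_i+\frac h2\Big)\Big(1+\frac{2R}{Jh}\Big).$$

The function $G$ is continuous and nondecreasing. Letting successively $n\to\infty$, $J\to\infty$, $h\to0$ and $R\to\infty$, we obtain $G(v)\ge1-2\delta$. This contradicts (14).

**Part (II).** For $l\ge1$, let $\rho_l=\exp(l/\ln(l+2))$, and let $p_l$ be probabilities proportional to $1/[l\ln^2(l+1)]$. Let $C_n$ consist of all $m\in[0,1]$ such that

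$$\prod_{k=1}^n\Big(1\pm\frac{\rho_l}{\sqrt n}(X_k-m)\Big)\le\frac2{\delta p_l}$$

for both signs and all $l$ with $\rho_l<\sqrt n$.

Each product is positive, symmetric in the samples, and monotone in $m$. Hence $C_n$ is a permutation-invariant interval, possibly empty. Each product has expectation $1$ under $\mathscr M_n(m)$, so Markov's inequality and the union bound show that $C_n$ is valid.

For i.i.d. samples with standard deviation $\sigma>0$, fix $l$ and $y$, and put $m=\overline X_n\mp y/\sqrt n$. By Taylor's formula, the logarithm of the corresponding product tends almost surely to $\rho_ly-\rho_l^2\sigma^2/2$. Thus (10) holds with

$$\omega(\sigma)=(1+\sigma)\Big[\frac1{\rho_l}\ln\frac2{\delta p_l}+\frac{\rho_l\sigma^2}2\Big]$$

for any choice of $l=l(\sigma)$. Since $\rho_l\to\infty$ and $\rho_{l+1}/\rho_l\to1$, we can choose $l$ so that $\rho_l\sim\sigma^{-1}\sqrt{2\ln\ln(1/\sigma)}$ as $\sigma\to0$. Then $\ln(1/p_l)\sim\ln l\sim\ln\ln(1/\sigma)$, which gives $\omega(\sigma)\sim\sigma\sqrt{2\ln\ln(1/\sigma)}$. □
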